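\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\fe}{\mathfrak e}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fv}{\mathfrak v}
\newcommand{\mv}{\mathsf v}
\newcommand{\mm}{\mathsf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
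\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Reliability and long memory of spiking networks]{Reliability and long memory of spiking neuronal networks driven by fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite network of leaky integrate-and-fire neurons with passive dendrites. The neurons interact through current-based synapses of arbitrary sign and strength, with exponentially decaying kernels and saturating excitation. Every soma is driven directly, with non-negative weights, by fractional noise of Hurst parameter $H\in(0,1)$. We prove that such a network is always reliable. Almost every noise path determines exactly one bi-infinite spike train, and the spike times of all solutions converge to it at every exponential rate below $\lambda/H$, where $\lambda$ is a common decay rate of the membrane and the synapses. For $H>1/2$ the centered spike counts agree with a linear function of the noise up to $o(T^H)$. For $H\le 1/2$ they have a non-degenerate Brownian scaling limit. For a single neuron without synaptic feedback the rate $\lambda/H$ is optimal, and for $H>1/2$ the scaling limit is a non-degenerate fractional Brownian motion with the same $H$.
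\end{abstract}

\keywords{Diffusion on networks, fractional Brownian motion, integrate-and-fire neurons, synchronization by noise, long-range dependence}
\subjclass[2020]{60H15, 60G22, 60F17, 37H15, 92C20}

\maketitle

\section{Introduction}

We study a network of cable equations whose active nodes, the somata, obey a dynamic boundary condition perturbed by a fractional Brownian motion (fBm). This model was introduced by Bonaccorsi and Mugnolo \cite{BM}, who showed that the potential of a leaky network approaches a Gaussian equilibrium. Their equation is linear, so it describes cells that never fire. Here a soma that reaches its threshold fires and is reset, and each spike injects synaptic currents into the network. The dynamics is then discontinuous, and in general it is neither contractive, nor order preserving, nor Markovian. We describe its output, the spike train, at large times.

We make three assumptions, stated precisely in Section \ref{s:bio}. First, the network is finite and its membrane is passive and leaky. Second, the synapses inject currents with exponentially decaying kernels, and excitation saturates at some level, which may be arbitrarily high. Third, every soma receives the noise directly, with non-negative weights that are not all zero. There is no condition on the wiring or on the signs, delays and strengths of the synapses. The noise may be arbitrarily weak and its Hurst parameter is any $H\in(0,1)$. Point neurons driven by white noise are a special case.

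Our main result, Theorem \ref{th:main}, says that no such network sustains chaos. Almost every noise path is compatible with exactly one spike train on the whole time axis. The spike times of all solutions converge to those of this train at every exponential rate below $\lambda/H$, where $\lambda$ is a common decay rate of the membrane and the synapses. This rate does not depend on the strength of the coupling.

The reason is the roughness of the noise. A voltage error $\varepsilon$ typically displaces a threshold crossing by $\varepsilon^{1/H}$ only. The displaced spike causes new voltage errors of order $\varepsilon^{1/H}\ll\varepsilon$, whatever the synaptic weights. To make this rigorous one has to exclude near misses of the threshold, for a potential whose drift depends on the whole past of the network. Lemma \ref{le:graze} does so by bounding the probability of a near miss in terms of the probability of a true spike.

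Theorem \ref{th:clt} then describes the fluctuations of the spike counts. If $H>1/2$, they follow the noise linearly to leading order, and the coefficient is the derivative of the firing rate with respect to a constant input. If $H\le1/2$, they are Brownian with strictly positive variance. Thus a neuron transmits long memory whenever that derivative is non-zero, and it never transmits antipersistence.

The model is set up in Section \ref{s:bio}. Reliability is proved in Section \ref{s:abs} and the limit theorems in Section \ref{s:long}. In Section \ref{s:one} we show that, for a single neuron without synaptic feedback, the rate $\lambda/H$ is optimal and the derivative of the firing rate never vanishes.

\section{Biological motivations}\label{s:bio}

Mainen and Sejnowski \cite{MS} observed that a cortical neuron which receives the same fluctuating current in several trials fires at nearly the same instants in each of them. This property is called \emph{reliability}. In the language of random dynamical systems it is synchronization by noise. For a single point neuron it was explained by Brette and Guigon \cite{BG}, and for a weakly forced oscillator by Teramae and Tanaka \cite{TT}.

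Coupling changes the picture. Lin, Shea-Brown and Young \cite{LSY} found numerically, and explained geometrically, that two coupled phase oscillators driven by white noise can already be unreliable. Deterministic integrate-and-fire networks with instantaneous inhibitory pulses are locally stable, because small perturbations do not change the order of events \cite{JMT}. With slow synapses, however, simulations show chaos \cite{ZBH}. If the noise enters through a synaptic current, then the voltage is differentiable and each spike can amplify a small perturbation; see \cite{DCLX} for the resulting Lyapunov exponent. The general theorems on synchronization by noise concern continuous flows and assume either local stability \cite{FGS1} or order preservation \cite{FGS2}; see \cite{BV} for equations driven by fBm. We know of no earlier theorem giving the reliability of a recurrent spiking network at arbitrary coupling, even for point neurons and white noise.

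A second observation is that recorded spike trains often have long memory. Richard, Orio and Tanr\'e \cite{ROT} proposed the integrate-and-fire neuron driven by fBm as a model of this phenomenon. They tested stationarity and long-range dependence on simulations, mainly without leak. Weak-noise approximations for correlated Gaussian inputs are given in \cite{SDL}. Without leak the spike count is essentially the running maximum of the integrated input. With leak there is no such formula, and we know of no earlier proof that the spike train inherits the Hurst parameter.

\subsection{Derivation of the equation}

Let $\mathsf G$ be a finite metric graph with vertices $\mv_1,\mv_2,\dots$, of which the first $n_0$ are the somata. The graph need not be connected. A soma may have no edges, in which case it is a point neuron. The potential $V$ is continuous on $\mathsf G$. We write $q_i=V(\mv_i)$, and $\partial V(\mv_i)$ for the sum of the derivatives of $V$ along the edges leaving $\mv_i$. Without inputs, Rall's lumped soma model \cite{Ra} reads
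\begin{align*}
\dot V&=V''-pV &&\text{on the edges},\\
\dot q_i&=\partial V(\mv_i)-b_iq_i &&\text{for } i\le n_0,\\
0&=\partial V(\mv_i)-b_iq_i &&\text{for } i>n_0.
\end{align*}
As in \cite{BM,MR}, we write it as $\dot\fv=\cA\fv$ in $\cX=L^2(\mathsf G)\times\R^{n_0}$. Here $-\cA$ is the operator associated with the quadratic form $\int_{\mathsf G}(V'^2+pV^2)+\sum_ib_iq_i^2$ on $H^1(\mathsf G)$. We denote by $\Pi:\cX\to\R^{n_0}$ the projection onto the somata and by $\fe_i\in\cX$ the unit vector of the $i$-th soma.

\begin{assum}\label{a:leak}
We have $0\le p\in L^\infty(\mathsf G)$ and $b_i\ge0$. On each connected component of $\mathsf G$, either $p$ or some $b_i$ is non-zero.
\end{assum}

Then $-\cA$ is self-adjoint with compact resolvent and lowest eigenvalue $\lambda_1>0$. By the Beurling--Deny criterion, the semigroup $\cS(t)=e^{t\cA}$ is positive.

A \emph{train} is a family $N=(N_1,\dots,N_{n_0})$ of locally finite subsets of $\R$. We write $N_i(I)$ for the number of points of $N_i$ in $I$. A train produces the synaptic current
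\[
J[N](t)=\sum_{l=1}^{l_0}\psi_l\Big(\sum_{j=1}^{n_0}\sum_{s\in N_j}\alpha_{lj}(t-s)\Big)\ff_l .
\]

\begin{assum}\label{a:syn}
The profiles $\ff_l\in\cX$ are non-negative. The functions $\psi_l:\R\to\R$ are Lipschitz and bounded above, with $\psi_l(0)=0$. The kernels $\alpha_{lj}$ are right-continuous and of bounded variation, vanish on $(-\infty,0)$ and tend to $0$ at $+\infty$. For some $\lambda\in(0,\lambda_1]$, fixed from now on, $\int e^{\lambda t}\,|\mathrm d\alpha_{lj}|(t)<\infty$.
\end{assum}

This covers exponential and alpha synapses with delays, as well as spike-triggered adaptation currents. The upper bound on $\psi_l$ prevents runaway excitation. We only consider trains with finite \emph{load}
\[
\Lambda_N(t)=\sum_{j}\sum_{s\in N_j,\ s\le t}e^{-\lambda(t-s)} .
\]

Fix a constant input $\ff_0\in\cX$, thresholds $\theta_i\in\R$ and reset depths $\delta_i>0$. The equation of the network is
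\begin{equation}\label{eq:model}
\mathrm d\fv=\big(\cA\fv+\ff_0+J[N]\big)\dd t+\mathcal C_a\dd Z-\sum_{i=1}^{n_0}\delta_i\fe_i\dd N_i ,
\end{equation}
with the rule that $t\in N_i$ exactly when $q_i(t-)=\theta_i$. So a spike resets the soma to $\theta_i-\delta_i$ and leaves the dendrites unchanged, as in the compartmental model of \cite{Br}.

\subsection{Fractional Brownian motion}

\begin{assum}\label{a:noise}
The process $Z$ consists of $d\ge1$ independent two-sided fBms with variance $|t|^{2H}$, where $H\in(0,1)$. Moreover $\mathcal C_a=\Pi^*C_a$, where the $n_0\times d$ matrix $C_a$ has non-negative entries and no zero row.
\end{assum}

The somata may thus receive independent noises, one common noise, or a mixture. Assumptions \ref{a:leak}--\ref{a:noise} are in force throughout. The letters $C,c$ denote positive constants which may change from line to line. They depend on $\ff_0$ only through an upper bound for its norm. We write $\one=(1,\dots,1)\in\R^d$, and $\|\cdot\|_2$ for the norm of $L^2(\Pr)$.

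We work on the canonical space, with the shifts $\vartheta_tZ=Z(t+\cdot)-Z(t)$. They preserve $\Pr$, and $\vartheta_1$ is ergodic. Let $\cF_I$ be the completed $\sigma$-field generated by the increments of $Z$ in $I$, and let $\cF_t=\cF_{(-\infty,t]}$.

The Cameron--Martin space $\cH$ of $Z$ consists of functions modulo constants, with
\[
\|\phi\|_\cH^2=c_H\int|\xi|^{2H-1}|\widehat{\phi'}(\xi)|^2\dd\xi .
\]
This norm is translation invariant, and $\|\phi(\cdot/\ell)\|_\cH=\ell^{-H}\|\phi\|_\cH$. If $\phi'$ is supported in an interval of fixed length, then $\|\phi\|_\cH\le C\|\phi'\|_{H^1}$. If $\|\phi\|_\cH=1$, there is a standard normal variable $\eta$, linear in $Z$, such that $Z-\eta\phi$ is independent of $\eta$ and
\begin{equation}\label{eq:CM}
\E F(Z+x\phi)=\E\big[F(Z)e^{x\eta-x^2/2}\big].
\end{equation}
Hence for every $\phi\in\cH$ the laws of $Z$ and $Z+\phi$ are equivalent, and
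\begin{equation}\label{eq:CM2}
\E|F(Z+\phi)|\le e^{\|\phi\|_\cH^2/2}\|F\|_2 .
\end{equation}

If $I$ is bounded and $D\in L^2(\cF_I)$, then $y\mapsto\E D(Z+y\,\id)$ is smooth on $\R^d$ by \eqref{eq:CM}, where $\id(t)=t$. We denote its gradient at $0$ by $\mm(D)$. The next lemma is a form of the local independence of fBm studied by Norros and Saksman \cite{NS}.

\begin{lemma}\label{le:gauss}
Let $I=[t,t+\ell]$ and $D\in L^2(\cF_I)$. Then $|\mm(D)|\le C\ell^{1-H}\|D\|_2$. If $t\ge2\ell$, the following also hold.
\begin{enumerate}
\item If $\E D=0$ and $\mm(D)=0$, then $\|\E[D|\cF_0]\|_2\le C(\ell/t)^{2-2H}\|D\|_2$.
\item If $A\in\cF_0$, $B\in\cF_I$ and $C(\ell/t)^{1-H}\le\rho\le1$, then
\[
\Pr(A\cap B)\le\big(\Pr(A)\Pr(B)\big)^{1/(1+\rho)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may take $\ell=1$. Replace $\id$ by a smooth function whose derivative has compact support and equals $1$ on $I$. Then \eqref{eq:CM} gives the first bound. It also shows that $\mm(D)$ depends only on the component of $D$ in the first chaos.

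Let $\zeta=\int f\cdot\mathrm dZ$ with a step function $f$ supported in $I$, so that $\mm(\zeta)=\int f$. By \eqref{eq:CM} we have $|\int f\cdot\phi'|\le\|\zeta\|_2\|\phi\|_\cH$. Hence $|\int f\cdot g|\le C\|\zeta\|_2\|g\|_{H^1(I)}$ for every $g\in H^1(I)$.

We use the Mandelbrot--Van Ness representation
\[
Z(u)=c\int\big((u-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\dd W(s).
\]
The past of $W$ at time $0$ contains $\cF_0$. The conditional expectation of $\zeta$ given this past is $\int f\cdot g$, where
\[
g(u)=c\,(H-\tfrac12)\int_{-\infty}^0(u-s)^{H-3/2}\dd W(s).
\]
We have $\|g(u)\|_2\le Cu^{H-1}$ and $\|g'(u)\|_2\le Cu^{H-2}$. Writing $g=g(t)+(g-g(t))$, we obtain
\begin{equation}\label{eq:angle}
\|\E[\zeta|\cF_0]\|_2\le Ct^{H-1}|\mm(\zeta)|+Ct^{H-2}\|\zeta\|_2 .
\end{equation}
By density this holds on the whole Gaussian space of $I$. So the orthogonal projection from that space to the Gaussian space of $(-\infty,0]$ has norm $\rho_0\le Ct^{H-1}$.

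The operator $\E[\,\cdot\,|\cF_0]$ on $L^2(\cF_I)$ is the second quantization of this projection. It maps the $k$-th chaos into the $k$-th chaos with norm at most $\rho_0^k$ \cite[Ch.~4]{Ja}. Together with \eqref{eq:angle} this gives (1). By Nelson's theorem \cite[Ch.~5]{Ja}, it is a contraction from $L^{1+\rho}$ to $L^{1+1/\rho}$ whenever $\rho_0\le\rho\le1$. H\"older's inequality then gives (2).
\end{proof}

\section{The abstract formulation}\label{s:abs}

We first reduce \eqref{eq:model} to an equation for the somatic potentials $q=\Pi\fv$. Put $G_{ij}(t)=(\cS(t)\fe_j|\fe_i)$ for $t\ge0$ and $G_{ij}(t)=0$ for $t<0$.

\begin{prop}\label{pr:green}
We have $0\le G_{ij}(t)\le e^{-\lambda t}$. On $[0,\infty)$ the function $G_{ii}$ is strictly positive and decreasing, and $G_{ii}(t+s)\ge G_{ii}(t)G_{ii}(s)$. For $t>0$ and $i\ne j$,
\[
|G_{ii}'(t)|\le C(1+t^{-1/2})e^{-\lambda t},\qquad |G_{ij}'(t)|\le Ce^{-\lambda t}.
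\]
\end{prop}

\begin{proof}
The semigroup is positive and $\|\cS(t)\|\le e^{-\lambda t}$. By the spectral theorem, $G_{ii}$ is the Laplace transform of a probability measure on $[\lambda_1,\infty)$. With Chebyshev's association inequality, this gives the first claims. The derivative bounds for $t\ge1$ follow from $\|\cA\cS(t)\|\le Ce^{-\lambda t}$.

Let $|z|\ge1$ and $|\arg z|\le3\pi/4$. Let $x$ be the distance from $\mv_j$, and let $d_j\ge0$ be the degree of $\mv_j$. Multiply $e^{-\sqrt z\,x}$ by a fixed smooth cut-off which equals $1$ near $\mv_j$ and is supported in a small neighbourhood of it. This defines an element $\mathfrak w$ of the complexified domain of $\cA$, and
\[
(z-\cA)\mathfrak w=(z+d_j\sqrt z)\fe_j+\mathfrak r,\qquad\|\mathfrak r\|\le C .
\]
Since $\|(z-\cA)^{-1}\|\le C/|z|$ and $|z+d_j\sqrt z|\ge|z|$, it follows that
\[
\widehat G_{ij}(z):=((z-\cA)^{-1}\fe_j|\fe_i)=\frac{1_{i=j}}{z+d_j\sqrt z}+O(|z|^{-2}).
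\]
So $z\widehat G_{ij}(z)-1_{i=j}$ is $O(|z|^{-1/2})$ if $i=j$, and $O(|z|^{-1})$ otherwise. For $t\le1$ we have
\[
G_{ij}'(t)=\frac1{2\pi\mathrm i}\int e^{zt}\big(z\widehat G_{ij}(z)-1_{i=j}\big)\dd z,
\]
where the integral runs along the boundary of $\{|z|\ge1/t,\ |\arg z|\le3\pi/4\}$. This is $O(t^{-1/2})$ if $i=j$ and $O(1)$ otherwise.
\end{proof}

Stochastic convolutions are defined pathwise, by integration by parts. Let $K=GC_a$ and $\mu=-\Pi\cA^{-1}\ff_0$. For $-\infty\le a\le t$ we put
\begin{equation}\label{eq:X}
\begin{aligned}
X^a(t)&=\mu+\int_a^tK(t-s)\dd Z(s)\\
&=\mu-\int_0^\infty K'(u)\big(Z(t)-Z((t-u)\vee a)\big)\dd u ,
\end{aligned}
\end{equation}
and $X=X^{-\infty}$. The process $X$ is the somatic part of the stationary Gaussian solution of the linear model.

Let $\gamma=H/2$, and let $U_k$ be $1$ plus the $\gamma$-H\"older seminorm of $Z$ on $[k-1,k]$. By Fernique's theorem, $\Pr(U_k>x)\le Ce^{-cx^2}$. It follows from \eqref{eq:X} that the supremum of $|X^a|$ over a unit interval has moments of all orders, uniformly in $a$ and in the interval.

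Adding a smooth function $\phi$ to $Z$ adds $\int_a^tK(t-s)\phi'(s)\dd s$ to $X^a(t)$. Note that $K\ge0$ and $(K\one)_i\ge cG_{ii}$. Fix $\varphi\in C_c^\infty(-1,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[0,1]$, and set
\[
\phi_{s,h}(t)=\varphi\big((t-s)/h\big)\one,\qquad \|\phi_{s,h}\|_\cH=h^{-H}\|\phi_{0,1}\|_\cH .
\]
If $s-h\ge a$, the shift $\phi_{s,h}$ adds $w(t)=C_a\phi_{s,h}(t)+\int_0^\infty K'(u)\phi_{s,h}(t-u)\dd u$ to $X^a(t)$. On $[s,s+h]$ the integral is $O(\sqrt h)$. So for all small $h$ and all $i$,
\begin{equation}\label{eq:bump}
|w|\le C\ \text{ everywhere},\qquad w_i\ge c\ \text{ on }[s,s+h].
\end{equation}

\subsection{Existence of solutions}

The effect of a train on the $i$-th soma is
\[
\Phi_i[N](t)=-\delta_i\sum_{s\in N_i}G_{ii}(t-s)+\Psi_i[N](t),
\]
where the first term comes from its own resets and
\[
\Psi_i[N](t)=-\sum_{j\ne i}\delta_j\sum_{s\in N_j}G_{ij}(t-s)+\int_{-\infty}^t\big(\cS(t-u)J[N](u)\,\big|\,\fe_i\big)\dd u .
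\]

An \emph{initial datum} consists of a time $t_0$, a vector $\fv_0\in\cX$ with $(\Pi\fv_0)_i<\theta_i$ for all $i$, and a train of earlier spikes in $(-\infty,t_0]$. Its \emph{size} is $\Theta=1+\|\fv_0\|+\Lambda_N(t_0)$. By the variation of constants formula, the mild solution of \eqref{eq:model} satisfies $q=Y+\Phi[N]$, where
\begin{equation}\label{eq:Y}
Y(t)=X^{t_0}(t)+\Pi\cS(t-t_0)\mathfrak u_0,\qquad\|\mathfrak u_0\|\le C\Theta .
\end{equation}
Here $\mathfrak u_0$ is $\fv_0+\cA^{-1}\ff_0$ minus the contribution of the earlier spikes at time $t_0$. Conversely, $N$ and $Z$ determine $\fv$. We may therefore regard the train as the unknown.

\begin{defi}
Let $-\infty\le a<\infty$ and let $Y:(a,\infty)\to\R^{n_0}$ be continuous. A train $N$ is \emph{driven} by $Y$ on $(a,\infty)$ if its potential $q=Y+\Phi[N]$ satisfies, for all $i$ and all $t>a$,
\[
q_i(t)\le\theta_i,\qquad\text{and}\qquad q_i(t-)=\theta_i\ \text{ if }t\in N_i .
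\]
It is \emph{generated} by $Y$ if moreover $q_i(t)<\theta_i$, so that no soma touches its threshold without firing. A \emph{solution} is a train which extends the earlier spikes of an initial datum and is generated by \eqref{eq:Y} on $(t_0,\infty)$. An \emph{entire solution} is a train generated by $X$ on $\R$.
\end{defi}

\begin{lemma}\label{le:basic}
The following estimates hold.
\begin{enumerate}
\item $\Phi_i\le\Psi_i\le\beta$ for a constant $\beta\ge0$.
\item Deleting a spike $s\le t$ changes $\Phi(t)$ by at most $Ce^{-\lambda(t-s)}$, and $\Psi(t)$ by at most $C\min(t-s,1)e^{-\lambda(t-s)}$.
\item Moving a spike from $s$ to $s'$, with $|s-s'|\le1$, changes $\Psi(t)$ by at most $C|s-s'|e^{-\lambda(t-s)}1_{s\wedge s'\le t}$.
\item $\Psi[N]$ is continuous. If $t-1\le t'<t$ and $N_i$ has no point in $(t',t)$, then $|\Phi_i[N](t-)-\Phi_i[N](t')|\le C\sqrt{t-t'}\,\Lambda_N(t)$.
\item If $N$ is driven by $Y$ on $(a,\infty)$ and $I\subset(a,\infty)$ is an interval of length at most $1$, then $N_i(I)\le C(1+\sup_IY_i^+)$.
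\end{enumerate}
The bounds in (2) and (3) add up when several spikes are changed.
\end{lemma}

\begin{proof}
Assertion (1) follows from positivity and the upper bound on $\psi_l$.

In (2) and (3), the terms containing $G$ are controlled by Proposition \ref{pr:green}. Note that $G_{ij}$ is Lipschitz on all of $\R$ if $i\ne j$, because $G_{ij}(0)=0$. If the arguments of the functions $\psi_l$ change by $f(u)$, then the synaptic term changes by at most $Ce^{-\lambda t}\int_{-\infty}^te^{\lambda u}|f(u)|\dd u$. By Assumption \ref{a:syn} and Fubini's theorem, $e^{\lambda u}\alpha_{lj}(u)$ is bounded and integrable, and
\[
\int e^{\lambda u}|\alpha_{lj}(u-s)-\alpha_{lj}(u-s')|\dd u\le C|s-s'|e^{\lambda s}.
\]
This proves (2) and (3).

Since $\Psi[N](t')=\Psi[N+t-t'](t)$, assertion (3) gives $|\Psi[N](t)-\Psi[N](t')|\le C(t-t')\Lambda_N(t)$. The bound on $G_{ii}'$ completes the proof of (4).

Finally, if $s$ is the last point of $N_i$ in $I$, then
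\[
\theta_i=q_i(s-)\le Y_i(s)+\beta-\delta_iG_{ii}(1)\big(N_i(I)-1\big),
\]
which is (5).
\end{proof}

In particular $q_i$ jumps only at the points of $N_i$, and the jump is $-\delta_i$. Starting from a time at which all somata are below threshold, a continuous $Y$ generates exactly one continuation of a given train. Indeed, one waits until some somata reach their thresholds, lets them fire, and repeats. The spikes cannot accumulate, by the argument for (5). So every initial datum has a unique solution, and this solution is adapted to the noise.

\subsection{Reliability}

\begin{theo}\label{th:main}
Under Assumptions \ref{a:leak}--\ref{a:noise} the following assertions hold.
\begin{enumerate}
\item Almost surely there is exactly one entire solution $N^*$. It is adapted to $(\cF_t)$ and satisfies $N^*(\vartheta_tZ)=N^*(Z)-t$, so it is stationary and ergodic. Its firing rates $r_i=\E N_i^*(0,1]$ are finite and strictly positive.
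\item Let $0<\nu<\lambda/H$. Almost surely, for every initial datum there is a time $\tau$ with the following property. If $t_{i,k}$ and $t^*_{i,k}$ are the $k$-th spikes of the $i$-th soma after $\tau$, in the solution and in $N^*$ respectively, then
\begin{equation}\label{eq:sync}
|t_{i,k}-t^*_{i,k}|\le e^{-\nu(t^*_{i,k}-\tau)}\qquad\text{for all }i\text{ and all }k\ge1 .
\end{equation}
\item There is $\varrho>0$ such that, for a deterministic initial datum, $\tau$ can be chosen with $\Pr(\tau>t)\le Ce^{-ct^\varrho}$ for $t\ge0$. The constants may depend on $\nu$ and on the datum.
\end{enumerate}
\end{theo}

\subsection*{Regeneration times}

We construct times at which the noise first silences the network and afterwards never lets it graze a threshold. They play the role of the renovating events of Borovkov and Foss \cite{BF}, although the solutions never merge exactly.

It suffices to treat $\nu\in(\lambda,\lambda/H)$. Choose $\lambda'$ and $\kappa\in(0,1)$ with
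\begin{equation}\label{eq:exps}
(H+\kappa)\nu<\lambda'<\lambda<\nu .
\end{equation}
Let $L$ be a large integer. Until $L$ is fixed, the constants $C,c$ do not depend on it. Put
\[
\varepsilon_k=e^{-\lambda'(k-L)},\qquad h_k=1/\lceil e^{\nu(k-L)}\rceil,\qquad\Delta_k=k^{-4/\gamma}.
\]
These will be a voltage tolerance, a time resolution and a minimal interspike interval. For $k\ge2L$ we have $k-L\ge k/2$. So for large $L$ every fixed power of $k$ is negligible against every fixed exponential of $k-L$, uniformly in $k\ge2L$.

For $k\ge2L$ we divide $(k,k+1]$ into intervals $(a,a+h_k]$, called the \emph{cells} of level $k$. The \emph{first cell} is $(2L,2L+h_{2L}]$. Consider the events
\begin{align*}
\cT&=\{U_k\le(L+|k|)^2\text{ for all }k\in\mathbb Z\},\\
\cQ&=\{X_i^0(t)\le\theta_i-\beta-1\text{ for all }i\text{ and all }t\in[L,2L]\}.
\end{align*}
On $\cT$ we have $|Z(t)-Z(s)|\le C(1+|t-s|)^3(L+|t|)^2$. Therefore \eqref{eq:X} and Proposition \ref{pr:green} give, on $\cT$,
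\begin{equation}\label{eq:T}
\begin{aligned}
|X^a(t)|&\le C(L+|t|)^2 &&(a\le t),\\
|X^a(t)-X^a(t')|&\le C(L+|t|)^2(t-t')^\gamma &&(a\le t'\le t\le t'+1),\\
|X^a(t)-X^0(t)|&\le CL^2e^{-\lambda t} &&(a\le0\le t).
\end{aligned}
\end{equation}

On $\cQ$, let $\bar N$ be the train which has no spikes up to time $2L$ and is generated by $X^0$ on $(2L,\infty)$. For a cell $I=(a,a+h_k]$ we define the \emph{frozen potential} and its maximum by
\[
y^I_i(t)=X^0_i(t)+\Phi_i\big[\bar N\cap(-\infty,a-h_k]\big](t),\qquad M_i(I)=\sup_{t\in I}y_i^I(t).
\]
A cell of level $k$, other than the first cell, is \emph{critical} if $|M_i(I)-\theta_i|\le\varepsilon_k$ for some $i$. Let $\cB_k\in\cF_{[0,k+1]}$ be the event that $\cQ$ holds and some cell of level $k$ is critical. Finally, let
\[
\cR=(\cQ\cap\cT)\setminus\bigcup_{k\ge2L}\cB_k .
\]

\begin{lemma}\label{le:graze}
If $L$ is large, then $\Pr(\cB_k)\le Ce^{-ck}\,\Pr(\cQ)$ for all $k\ge2L$, and $\Pr(\cR)\ge e^{-CL^3}$.
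\end{lemma}

\begin{proof}
We have $\Pr(\cT^c)\le Ce^{-cL^4}$. Let $\phi'(t)=-\sqrt L\,\varphi(t/2L)\one$. Then $\|\phi\|_\cH^2\le CL^3$, and adding $\phi$ to $Z$ lowers each $X_i^0$ on $[L,2L]$ by at least $c\sqrt L$. By the moment bounds, $\sup_{[L,2L]}|X^0|\le L^{1/4}$ with probability at least $1/2$. So $\Pr(Z+\phi\in\cQ)\ge1/2$, and \eqref{eq:CM2} gives $\Pr(\cQ)\ge e^{-CL^3}$.

Write $\Pr_\cQ$ and $\E_\cQ$ for conditioning on $\cQ$. By Lemma \ref{le:basic}(5), the number $\bar n_k$ of spikes of $\bar N$ in $(k-1,k+1]$ is at most $C(1+\sup_{[k-1,k+1]}|X^0|)$. This bound is at most $Ck^2$ on $\cT$, and it has a bounded second moment. Hence
\begin{equation}\label{eq:count}
\E_\cQ\,\bar n_k\le Ck^2+C\,\Pr(\cT^c)^{1/2}/\Pr(\cQ)\le Ck^2 .
\end{equation}

Fix $i$ and a cell $I=(a,a+h]$ of level $k$, other than the first cell, so that $a-h\ge2L$. Let $\phi=\phi_{a,h}/\|\phi_{a,h}\|_\cH$. Write $Z=Z^\perp+\eta\phi$, with $\eta$ standard normal and independent of $Z^\perp$. The paths $Z$ and $Z^\perp$ agree up to time $a-h$. So $Z^\perp$ determines $\cQ$ and $\bar N\cap(-\infty,a-h]$.

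Condition on a value of $Z^\perp$ for which $\cQ$ holds. By \eqref{eq:bump}, $M_i(I)$ is a continuous function of $\eta$ whose difference quotients are at least $ch^H$. It equals $\theta_i$ at exactly one point $\eta_0$, and $|M_i(I)-\theta_i|\le\varepsilon_k$ implies
\[
|\eta-\eta_0|\le C\varepsilon_kh^{-H}\le1 .
\]
For every real $\eta_0$, the standard normal density is bounded on $[\eta_0-1,\eta_0+1]$ by $C_\kappa\Pr(\eta>\eta_0)^{1-\kappa}$. Since $\eta>\eta_0$ means $M_i(I)>\theta_i$, Jensen's inequality gives
\begin{equation}\label{eq:hazard}
\Pr_\cQ\big(|M_i(I)-\theta_i|\le\varepsilon_k\big)\le C\varepsilon_kh_k^{-H}\,\Pr_\cQ\big(M_i(I)>\theta_i\big)^{1-\kappa}.
\end{equation}

If $M_i(I)>\theta_i$, then some soma fires in $(a-h,a+h]$ in the train $\bar N$. Otherwise $y_i^I$ would be the true potential on $I$, and it would exceed the threshold. By \eqref{eq:count}, the sum of $\Pr_\cQ(M_i(I)>\theta_i)$ over the cells of level $k$ is therefore at most $2\E_\cQ\bar n_k\le Ck^2$. There are $1/h_k$ such cells. Summing \eqref{eq:hazard} with H\"older's inequality and using \eqref{eq:exps}, we get
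\[
\Pr_\cQ(\cB_k)\le Ck^2\varepsilon_kh_k^{-H-\kappa}\le Ce^{-ck}.
\]
Finally, $\Pr(\cR)\ge\Pr(\cQ)(1-Ce^{-cL})-\Pr(\cT^c)\ge\Pr(\cQ)/2$ for large $L$.
\end{proof}

We call a train $N$ \emph{tame} if $\Lambda_N(0)\le L^3$ and $N$ is driven on $(0,\infty)$ by $X^0+\xi$ for some $\xi$ with $|\xi(t)|\le L^3e^{-\lambda t}$. The next lemma is deterministic.

\begin{lemma}\label{le:capture}
If $L$ is large, the following assertions hold on $\cR$.
\begin{enumerate}
\item A solution is tame if $t_0\le0$ and $\Theta(1+|t_0|)e^{-\lambda|t_0|}\le1$. A train driven by $Y$ on $\R$ is tame if $Y\le X$ everywhere and $|Y(t)-X(t)|\le e^{-\lambda t}$ for $t\ge0$.
\item A tame train $N$ has no spikes in $[L,2L]$, and $N_i(I)=\bar N_i(I)\le1$ for every $i$ and every cell $I$. Two spikes of $N_i$, the later of which lies in $(k,k+1]$ with $k\ge2L$, are more than $\Delta_k$ apart.
\end{enumerate}
\end{lemma}

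\begin{proof}
(1) In both cases \eqref{eq:T} gives $|\xi(t)|\le CL^2e^{-\lambda t}$ for $t\ge0$. For a solution, Lemma \ref{le:basic}(5) and \eqref{eq:Y} give
\[
\Lambda_N(0)\le\Theta e^{-\lambda|t_0|}+C\sum_{0\le j\le|t_0|}e^{-\lambda j}\Big((L+j)^2+\Theta e^{-\lambda(|t_0|-j)}\Big)\le CL^2 .
\]
In the second case the same bound holds without the terms containing $\Theta$, the sum running over all $j\ge0$. It remains to take $L\ge C$.

(2) \emph{Step 1: silence.} For $t\ge L$ we have $|\xi(t)|\le1/4$. By \eqref{eq:T}, $X^0$ varies by at most $1/2$ over the first cell. By the definition of $\cQ$ and Lemma \ref{le:basic}(1), neither $N$ nor $\bar N$ has a spike in $[L,2L+h_{2L}]$.

By Lemma \ref{le:basic}(5), both trains have load at most $C(L+t)^3$ at every time $t\ge0$. In particular they have at most $Ck^3$ spikes in each unit interval contained in $[2L-1,k+1]$. Let $\tilde N=N\cap(2L,\infty)$. By Lemma \ref{le:basic}(2), the potential of $N$ on $(2L,\infty)$ is
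\[
q=X^0+\tilde\xi+\Phi[\tilde N],\qquad|\tilde\xi(t)|\le CL^3e^{-\lambda(t-L)} .
\]
Since $\lambda'<\lambda$, we have $|\tilde\xi(t)|\le\varepsilon_k/2$ whenever $k\ge 2L$ and $t>\max(k-1,2L)$.

\emph{Step 2: gaps.} Let $s<t$ be consecutive points of $\tilde N_i$, with $t\in(k,k+1]$. If $t-s\le\Delta_k$, then \eqref{eq:T} and Lemma \ref{le:basic}(4) give
\[
\delta_i=q_i(t-)-q_i(s)\le Ck^3\Delta_k^\gamma+\varepsilon_k=C/k+\varepsilon_k .
\]
This is impossible for large $L$. The same argument applies to $\bar N$. Since $h_k\le h_{k-1}\le\Delta_k/8$, each soma fires at most once per cell in either train.

\emph{Step 3: induction over the cells.} The counts agree in the first cell by Step 1. Let $I=(a,a+h_k]$ be a later cell, and suppose that the counts of all somata agree in all earlier cells. Fix $i$.

Suppose first that $\bar N_i$ has a point in $(a-\Delta_k/2,a]$. Then $\tilde N_i$ has a point in the same cell, and all of $I$ lies within $\Delta_k$ of both points. By Step 2, $\tilde N_i(I)=\bar N_i(I)=0$.

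In the remaining case, neither $\bar N_i$ nor $\tilde N_i$ has a point in $(a-\Delta_k/4,a]$. Let $t\in I$ be such that $\tilde N_i$ has no point in $(a,t)$. We pass from $\bar N\cap(-\infty,a-h_k]$ to $\tilde N\cap(-\infty,t)$ by three operations. We add the spikes of $\bar N$ in $(a-h_k,a]$, we move every spike within its cell, and we add the spikes of $\tilde N$ in $(a,t)$.

None of the added spikes belongs to the $i$-th soma. By Lemma \ref{le:basic}(2), they change $\Phi_i(t)$ by at most $Ck^3h_k$. For the moves we use Lemma \ref{le:basic}(3), together with $|G_{ii}'(u)|\le C\Delta_k^{-1/2}e^{-\lambda u}$ for $u\ge\Delta_k/4$. As $\nu>\lambda$, they change $\Phi_i(t)$ by at most
\[
Ck^3\Delta_k^{-1/2}\sum_{j=2L}^kh_je^{-\lambda(k-j)}\le Ck^3\Delta_k^{-1/2}e^{-\lambda(k-L)} .
\]
For large $L$ the two errors add up to at most $\varepsilon_k/2$. Taking $\tilde\xi$ into account, we conclude that
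\[
|q_i(t-)-y_i^I(t)|\le\varepsilon_k .
\]

The cell $I$ is not critical. If $M_i(I)<\theta_i-\varepsilon_k$, then $\tilde N_i$ cannot have a first point in $I$. If $M_i(I)>\theta_i+\varepsilon_k$, then it must have one, since otherwise $q_i$ would exceed $\theta_i$. Hence $\tilde N_i(I)=1_{M_i(I)>\theta_i}$. The same argument, with no moves and $\tilde\xi=0$, gives the same value for $\bar N_i(I)$.
\end{proof}

We now fix $L$ so that both lemmas hold, and let the constants depend on it. An integer $m$ is a \emph{regeneration time} if $\vartheta_mZ\in\cR$. A train $N$ is \emph{tame at $m$} if $N-m$ is tame for the noise $\vartheta_mZ$.

\begin{lemma}\label{le:tail}
There is $\varrho>0$ such that $[0,n]$ contains a regeneration time with probability at least $1-Ce^{-cn^\varrho}$.
\end{lemma}

\begin{proof}
For an integer $\ell\ge2L$, define $\cR^\ell$ like $\cR$, but bound $U_k$ only for $-\ell<k\le\ell$ and remove $\cB_k$ only for $k<\ell$. Then $\cR\subset\cR^\ell\in\cF_{[-\ell,\ell]}$. By Lemma \ref{le:graze} and Fernique's bound, $\Pr(\cR^\ell\setminus\cR)\le Ce^{-c\ell}$.

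Let $m_j=j\lceil\ell^{1+2/(1-H)}\rceil$. Let $\pi_j$ be the probability that none of $\vartheta_{m_1}Z,\dots,\vartheta_{m_j}Z$ lies in $\cR^\ell$, with $\pi_0=1$. For large $\ell$, Lemma \ref{le:gauss}(2) applies with $\rho=1/\ell$ and gives
\[
\pi_{j+1}\le\big(\pi_j(1-\Pr(\cR))\big)^{1/(1+1/\ell)} .
\]
Thus $-\log\pi_\ell\ge c\sum_{j=1}^\ell(1+1/\ell)^{-j}\ge c\ell/e$. So the probability that $[0,m_\ell]$ contains no regeneration time is at most $C\ell e^{-c\ell}$. Since $m_\ell$ is bounded by a power of $\ell$, the lemma follows.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

By Lemma \ref{le:tail} and stationarity, the regeneration times are almost surely unbounded in both directions. We work on this event.

\emph{Uniqueness.} Two trains driven by $X$ on $\R$ are tame at every regeneration time $m$. By Lemma \ref{le:capture}, for $k\ge m+2L$ each soma has the same number of spikes in $(k,k+1]$ in both trains, and corresponding spikes differ by at most $h_{k-m}$. Letting $m\to-\infty$, we see that the two trains coincide.

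\emph{Existence.} Let $N^{(n)}$ be the solution which starts at time $-n$ from $\fv^\circ=\sum_i(\theta_i-1)\fe_i$, with no earlier spikes. For each regeneration time $m$, all $N^{(n)}$ with large $n$ are tame at $m$. Hence in each interval $(k,k+1]$ the number of spikes of each soma is eventually constant, and the spike times converge. By the gap estimate of Lemma \ref{le:capture}, distinct spikes of a soma have distinct limits. Let $N^*$ be the train of limits.

By Lemma \ref{le:basic}(5) and \eqref{eq:T}, the counts in $(k,k+1]$ are bounded by a polynomial in $|k|$, uniformly in $n$. So $N^*$ has finite load. By Lemma \ref{le:basic}(2) and (3), $\Psi[N^{(n)}]\to\Psi[N^*]$ locally uniformly. The inputs \eqref{eq:Y} converge to $X$ locally uniformly. Therefore $q^{(n)}_i(t)\to q_i^*(t)$ for $t\notin N_i^*$, and $q_i^{(n)}(s_n-)\to q^*_i(s-)$ whenever points $s_n\in N^{(n)}_i$ converge to $s$. So $N^*$ is driven by $X$ on $\R$.

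Suppose that $q_i^*(t)=\theta_i$ for some $i$ and $t$. We could then let all such somata fire at $t$, discard the later spikes, and continue with the train generated by $X$. This would be a second train driven by $X$ on $\R$, contradicting uniqueness. So $N^*$ is an entire solution. It is adapted because the $N^{(n)}$ are, and it commutes with the shifts by uniqueness.

\emph{Firing rates.} They are finite by Lemma \ref{le:basic}(5). Suppose that $r_i=0$, so that $N_i^*$ is almost surely empty. By equivalence of laws, it is then almost surely empty for all the noises $Z+x\phi_{h,h}$ with $x\in\mathbb N$. These noises agree with $Z$ up to time $0$, and so do their trains. By \eqref{eq:bump} and Lemma \ref{le:basic}(5), their trains have at most $Cx+O(1)$ spikes in $(0,h]$ as $x\to\infty$. By \eqref{eq:bump} and Lemma \ref{le:basic}(2),
\[
q_i(h)\ge cx-Chx-O(1).
\]
For small $h$ and large $x$ this exceeds $\theta_i$, a contradiction. This proves (1).

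\emph{Convergence.} Given an initial datum, let $m\ge t_0$ be the first regeneration time with $\Theta(1+m-t_0)e^{-\lambda(m-t_0)}\le1$, and put $\tau=m+2L$. Both the solution and $N^*$ are tame at $m$. By Lemma \ref{le:capture}, $t_{i,k}-m$ and $t^*_{i,k}-m$ lie in the same cell. Its length is at most $e^{-\nu(t^*_{i,k}-m-1-L)}$, which gives \eqref{eq:sync}. Assertion (3) follows from Lemma \ref{le:tail}. \qed

\begin{rem}
The leak cannot be dropped: for a single point neuron with $b_1=0$ and $J=0$, the difference of two potentials is constant modulo $\delta_1$. The constants in (3) are not uniform in the size of the network or in the intensity of the noise, so long chaotic transients are not excluded. The theorem does not cover synapses that make the voltage jump, a refractory period with clamped voltage, or noise that reaches a soma only through a dendrite.
\end{rem}

\section{Long time behaviour of the spike counts}\label{s:long}

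For $y\in\R^d$, let $r_i(y)$ be the firing rate of the $i$-th soma when $\ff_0$ is replaced by $\ff_0+\mathcal C_ay$. This is the rate--current curve of the neuron inside the network.

\begin{theo}\label{th:clt}
Under Assumptions \ref{a:leak}--\ref{a:noise}, each $r_i$ is continuously differentiable on $\R^d$. Let $\chi_i=\nabla r_i(0)$.
\begin{enumerate}
\item If $H>1/2$, then for $T\ge2$
\[
\Big\|\sup_{0\le t\le T}\big|N_i^*(0,t]-r_it-\chi_i\cdot Z(t)\big|\Big\|_2\le CT^{\max(1/2,\,2H-1)}\log T .
\]
In particular, as $T\to\infty$ the processes $T^{-H}(N_i^*(0,Tu]-r_iTu)$ converge in law, jointly in $i$, to $\chi_i\cdot Z(u)$, and
\[
T^{-2H}\operatorname{Cov}\big(N_i^*(0,T],N_j^*(0,T]\big)\to\chi_i\cdot\chi_j .
\]
\item If $H\le1/2$, then for each $i$ the process $T^{-1/2}(N_i^*(0,Tu]-r_iTu)$ converges in law to $\sigma_iB(u)$. Here $B$ is a standard Brownian motion, and $\sigma_i^2=\lim T^{-1}\operatorname{Var}N_i^*(0,T]$ is strictly positive.
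\end{enumerate}
\end{theo}

Convergence in law refers to the Skorokhod topology. Assertion (1) is a reduction to the first chaos in the spirit of Taqqu \cite{Ta}, for a discontinuous functional of the whole past.

We use two results of Peligrad and Utev \cite[Prop.~2.3 and Thm.~1.1]{PU}. Let $S_n$ be the partial sums of a centered, square integrable, stationary ergodic sequence, whose terms of index at most $0$ are $\cF_0$-measurable. Then
\begin{equation}\label{eq:PU}
\Big\|\max_{k\le n}|S_k|\Big\|_2\le C\sqrt n\,\Big(\|S_1\|_2+\sum_{2^j<n}2^{-j/2}\big\|\E[S_{2^j}|\cF_0]\big\|_2\Big).
\end{equation}
If $\sum n^{-3/2}\|\E[S_n|\cF_0]\|_2<\infty$, then $\sigma^2=\lim\E S_n^2/n$ exists and $n^{-1/2}S_{\lfloor nu\rfloor}$ converges in law to $\sigma B(u)$.

\begin{proof}
\emph{Step 1: locality.} Fix $i$. Put $F=N_i^*(0,1]$ and $F_n=N_i^{(n)}(0,1]$, so that $F_n$ is $\cF_{[-n,1]}$-measurable. For large $n$, Lemma \ref{le:capture} gives $F_n=F$ as soon as $[-n/2,-L]$ contains a regeneration time. The fourth moments of $F$ and $F_n$ are bounded, by Lemma \ref{le:basic}(5). So Lemma \ref{le:tail} yields
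\begin{equation}\label{eq:local}
\|F-F_n\|_2\le Ce^{-cn^\varrho}.
\end{equation}

\emph{Step 2: linear response.} The variable $F_n(Z+y\,\id)$ is the count $F_n$ for the input $\ff_0+\mathcal C_ay$. The constants in \eqref{eq:local} are uniform for bounded $y$. With $D_0=F_0$ and $D_n=F_n-F_{n-1}$ we therefore have
\[
r_i(y)=\sum_{n\ge0}\E D_n(Z+y\,\id).
\]
By Lemma \ref{le:gauss}, the gradient of the $n$-th term is at most $C(n+1)^{1-H}e^{-cn^\varrho}$, locally uniformly in $y$. Hence $r_i$ is of class $C^1$ and $\chi_i=\sum_n\mm(D_n)$.

Let $\tilde D_n=D_n-\E D_n-\mm(D_n)\cdot Z(1)$. This variable is centered and $\cF_{[-n,1]}$-measurable, with $\mm(\tilde D_n)=0$ and $\|\tilde D_n\|_2\le Ce^{-cn^\varrho}$. For $k\ge0$,
\[
\big\|\E[\tilde D_n\circ\vartheta_k|\cF_0]\big\|_2\le C\Big(\frac{n+1}{k+1}\Big)^{2-2H}\|\tilde D_n\|_2 .
\]
This is Lemma \ref{le:gauss}(1) if $k\ge4(n+1)$, and it is trivial otherwise. Summing over $n$, we find that $\tilde F=F-r_i-\chi_i\cdot Z(1)$ satisfies
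\begin{equation}\label{eq:decay}
\big\|\E[\tilde F\circ\vartheta_k|\cF_0]\big\|_2\le C(k+1)^{2H-2}.
\end{equation}

\emph{Step 3: the limits.} Put $\chi^\circ=\chi_i$ if $H\ne1/2$ and $\chi^\circ=0$ if $H=1/2$. Let $F^\circ=F-r_i-\chi^\circ\cdot Z(1)$ and
\[
S_n=\sum_{k=0}^{n-1}F^\circ\circ\vartheta_k=N_i^*(0,n]-r_in-\chi^\circ\cdot Z(n).
\]
By the fourth moment bounds, replacing real times $t\le T$ by integer times causes a uniform error which is $O(T^{1/4})$ in $L^2$.

If $H>1/2$, then \eqref{eq:decay} gives $\|\E[S_n|\cF_0]\|_2\le Cn^{2H-1}$, and \eqref{eq:PU} gives the estimate in (1). Its right-hand side is $o(T^H)$, so the rest of (1) follows from the self-similarity of $Z$.

If $H\le1/2$, then $\sum_k\|\E[F^\circ\circ\vartheta_k|\cF_0]\|_2<\infty$. For $H<1/2$ this follows from \eqref{eq:decay}. For $H=1/2$ it follows from \eqref{eq:local} and the independence of the increments. So $S_n$ satisfies the invariance principle. The term $\chi^\circ\cdot Z$ is negligible on the scale $\sqrt T$. This proves (2), except for the positivity of $\sigma_i$.

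\emph{Step 4: positivity.} Let $H\le1/2$ and $\Gamma=\sum_{k\ge0}\E[F^\circ\circ\vartheta_k|\cF_0]\in L^2$. As in Gordin's decomposition \cite{Go}, $F^\circ+\Gamma\circ\vartheta_1-\Gamma$ is a martingale difference, and its variance is $\sigma_i^2$. Suppose that $\sigma_i=0$. Then almost surely
\begin{equation}\label{eq:cob}
N_i^*(-n,n]-2nr_i-\chi^\circ\cdot\big(Z(n)-Z(-n)\big)=\Gamma\circ\vartheta_{-n}-\Gamma\circ\vartheta_n .
\end{equation}

Let $\phi'\in C_c^\infty(\R;\R^d)$. The identity \eqref{eq:cob} also holds for $Z+\phi$. Moreover
\[
\Gamma(\vartheta_{\pm n}(Z+\phi))-\Gamma(\vartheta_{\pm n}Z)\to0\quad\text{in }L^1 .
\]
This is clear if $\Gamma$ depends on a bounded time interval, and the general case follows by approximation and \eqref{eq:CM2}. Writing $N^\phi=N^*(Z+\phi)$, we obtain
\[
E_n(\phi):=N^\phi_i(-n,n]-N_i^*(-n,n]\to\chi^\circ\cdot\textstyle\int\phi'\quad\text{in probability}.
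\]
The limit is linear in $\phi$ and is always an integer. So it is zero.

Now take $\phi'=-\sqrt\ell\,f\one$, with $f$ smooth and $1_{[1,\ell-1]}\le f\le1_{[0,\ell]}$. This shift never raises $X$. It lowers every component by at least $c\sqrt\ell$ on $[2,\ell-1]$, and by at most $C\sqrt\ell\,e^{-\lambda(t-\ell)}$ for $t\ge\ell$. The trains $N^\phi$ and $N^*$ agree up to time $0$. With probability tending to $1$ as $\ell\to\infty$, the following three statements hold.
\begin{itemize}
\item $N^\phi$ has no spike in $[2,\ell-1]$, and at most $\ell^{3/4}$ spikes in the rest of $(0,\ell+3\sqrt\ell]$. This follows from Lemma \ref{le:basic}(1) and (5).
\item $N_i^*(0,\ell]\ge r_i\ell/2$, by the ergodic theorem.
\item $Z$ has a regeneration time $m\in[\ell+\sqrt\ell,\ell+2\sqrt\ell]$, by Lemma \ref{le:tail}.
\end{itemize}
By Lemma \ref{le:capture}, both trains are then tame at $m$, and their counts agree in every $(k,k+1]$ with $k\ge m+L$. So $E_n(\phi)\le\ell^{3/4}-r_i\ell/2\le-1$ for all large $n$, if $\ell$ is large. This contradicts $E_n(\phi)\to0$.
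\end{proof}

The same limits describe the partial sums of the interspike intervals, which are the quantities analysed in \cite{ROT}.

\begin{cor}\label{co:isi}
Let $H_*=\max(H,1/2)$. Put $\varsigma_i=|\chi_i|$ if $H>1/2$ and $\varsigma_i=\sigma_i$ otherwise. Let $t_k$ be the $k$-th spike of the $i$-th soma in a solution with a deterministic initial datum at time $t_0=0$. Then $n^{-H_*}(t_{\lfloor nu\rfloor}-nu/r_i)$ converges in law to $\varsigma_ir_i^{-1-H_*}$ times a standard fBm with Hurst parameter $H_*$.
\end{cor}

\begin{proof}
By Lemma \ref{le:capture}, $N_i(0,t]-N_i^*(0,t]$ is almost surely bounded. So the convergence in law in Theorem \ref{th:clt} also holds for $N_i$. We have $t_k-k/r_i=-(N_i(0,t_k]-r_it_k)/r_i$, and $t_{\lfloor nu\rfloor}/n\to u/r_i$ locally uniformly, almost surely. The claim follows by composition and self-similarity.
\end{proof}

\begin{rem}
For a general network we do not claim that $\chi_i\ne0$ for every constant input. It is non-zero on a non-empty open set of inputs $y$. Indeed, $r_i$ is positive and of class $C^1$, and $r_i(-x\one)\to0$ as $x\to\infty$ by Lemma \ref{le:basic}(1) and (5).
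\end{rem}

\section{A single dendritic tree}\label{s:one}

We end with the case singled out in \cite{BM} as the biologically relevant one: a single soma with its dendrites. It includes the classical leaky integrate-and-fire neuron.

\begin{theo}\label{th:one}
Let $\mathsf G$ be connected, $n_0=1$, $J=0$ and $\lambda=\lambda_1$.
\begin{enumerate}
\item If $\nu>\lambda/H$, then almost surely there is an initial datum for which \eqref{eq:sync} fails for every $\tau$.
\item We have $\chi_1\cdot\one>0$. Hence, for every $H\in(0,1)$, the spike count and the spike times have a non-degenerate fBm with Hurst parameter $\max(H,1/2)$ as their scaling limit.
\end{enumerate}
\end{theo}

\begin{proof}
We drop the index $1$. All trains start at time $0$ without earlier spikes. Their potentials are $q(t)=Y(t)-\delta\sum_jG(t-t_j)$, and $G$ is decreasing. This gives a comparison principle, in the spirit of the monotonicity used for point neurons in \cite{BG,GHC}: \emph{if $Y'\ge Y$, then the trains they generate satisfy $t'_k\le t_k$ for all $k$.} In this proof a prime on $Y$, $q$ or $t_k$ marks the second train. To see the principle, suppose that $k$ is the first index with $t_k'>t_k$. Then
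\[
q'(t_k)=Y'(t_k)-\delta\sum_{j<k}G(t_k-t_j')\ge Y(t_k)-\delta\sum_{j<k}G(t_k-t_j)=\theta,
\]
which is impossible.

(1) Let $\mathfrak g$ be the ground state of $-\cA$. It is strictly positive because $\mathsf G$ is connected. Consider the initial vectors $\fv^\circ-x\mathfrak g$ with $x\ge0$, and suppose that \eqref{eq:sync} holds for each of them with some $\tau$. Each train is then matched with $N^*$ by an integer shift of indices, and two different values of $x$ must have the same shift. We obtain two trains with
\[
Y'=Y+c_1e^{-\lambda t},\quad c_1>0,\qquad 0\le t_k-t_k'=O(e^{-\nu t_k}).
\]
By the gap estimate of Lemma \ref{le:capture}, $t_{k-1}\le t_k'-t_k^{-C}$ for large $k$. Therefore
\[
q(t_k'-)\le Y(t_k')-\delta\sum_{j<k}G(t_k'-t_j')=\theta-c_1e^{-\lambda t_k'},\qquad q(t_k-)=\theta .
\]
Let $\gamma'<H$. Almost surely the $\gamma'$-H\"older seminorms of $Z$ on unit intervals grow at most polynomially. By \eqref{eq:X} and Proposition \ref{pr:green}, $q$ is then $\gamma'$-H\"older on $[t_k',t_k)$ with constant at most $t_k^C$. Hence $c_1e^{-\lambda t_k}\le t_k^C(t_k-t_k')^{\gamma'}$ for large $k$, which forces $\nu\gamma'\le\lambda$. This is false for $\gamma'$ close to $H$.

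(2) Let $f\ge0$ be smooth and supported in $[0,2]$, with $\sum_kf(\cdot-k)=1$. Let $\phi_k$ have derivative $f(\cdot-k)\one$. Let $P_n(Z)$ be the number of spikes in $(0,n]$ of the solution starting from $\fv^\circ$. Fix $x\in[0,1]$ and $0\le k\le n-2$, and write $Z_x=Z+x\one\,\id$. We compare the trains for the noises $Z_x$ and $Z_x+A\phi_k$, where $A$ is a large constant.

The shift adds a non-negative function $w$ to $Y$. By Proposition \ref{pr:green}, for $t\ge k+2$ and large $A$,
\[
w(t)\ge cA\,G(t-k)\ge cA\,G(2)G(t-k-2)\ge\delta G(t-k-2).
\]
By Lemma \ref{le:basic}(5), $\E|q(k+2)|$ is bounded uniformly in $k$ and $x$. So we can fix $A$ such that $q(k+2)+w(k+2)>\theta$ with probability at least $1/2$.

On this event, let $j_0$ be the number of unperturbed spikes up to time $k+2$. Then $t'_{j_0+1}\le k+2$. Otherwise the comparison principle would give $q'(k+2)\ge q(k+2)+w(k+2)>\theta$. After time $k+2$, the reset caused by the spike $t'_{j_0+1}$ is dominated by $w$. Leaving out this spike and $w$ in the proof of the comparison principle, we get $t'_{j+1}\le t_j$ for all $j>j_0$. So with probability at least $1/2$,
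\begin{equation}\label{eq:extra}
P_n(Z_x+A\phi_k)\ge P_n(Z_x)+1 .
\end{equation}

Let $\omega=\|\phi_k\|_\cH$, which does not depend on $k$, and write $Z=Z^\perp+\eta\phi_k/\omega$. The function
\[
g(u)=\E P_n\big(Z^\perp+u\phi_k/\omega+x\one\,\id\big)
\]
is non-decreasing and grows at most linearly. Since $\Pr(|\eta|>2)<1/4$, \eqref{eq:extra} gives $g(2+A\omega)-g(-2)\ge1/4$. The derivative of $\E P_n(Z_x)$ in the direction $\phi_k$ is therefore
\[
\frac{\omega}{\sqrt{2\pi}}\int e^{-u^2/2}\dd g(u)\ge c .
\]
For the other values of $k$ this derivative is non-negative, by comparison. Summing over $k$ gives $\frac{\mathrm d}{\mathrm dx}\E P_n(Z_x)\ge c(n-1)$. By \eqref{eq:local}, $\E P_n(Z_x)/n\to r(x\one)$. Hence $r(x\one)-r(0)\ge cx$ on $[0,1]$, and $\chi\cdot\one\ge c$. The last assertion follows from Theorem \ref{th:clt} and Corollary \ref{co:isi}.
\end{proof}

\end{document}
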